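# Convergence of greedy approximation for functions with jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G_m(f)$ be the sum of the $m$ terms of the Fourier series of $f$ that have the largest coefficients. We ask whether $G_m(f)$ recovers a discontinuous function at every point, as partial sums do in the Dirichlet–Jordan test. On the circle the answer is yes for functions of bounded variation, and more generally of bounded $\Phi$-variation with $u^2=o(\Phi(u))$. The convergence need not be uniform on any interval, even for the characteristic function of an arc. On the two-dimensional torus the answer is no. Let $f$ be the periodized characteristic function of a convex domain $\Omega$ with smooth boundary of positive curvature. We prove that $G_m(f)$ converges at every point, and we find the limit. It is wrong on a dense set, which contains all but countably many points of the boundary of $(j+1)\Omega-j\Omega$ for each odd $j$.

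## 1. Introduction

This paper deals with the pointwise behavior of a Fourier series whose terms are taken in order of size. Let $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ and $\hat f(k)=(2\pi)^{-d}\int_{\mathbb T^d}f(x)e^{-i(k,x)}dx$. Choose $\Lambda_m\subset\mathbb Z^d$ so that
$$|\Lambda_m|=m,\qquad \lambda_m:=\min_{k\in\Lambda_m}|\hat f(k)|\ge\max_{k\notin\Lambda_m}|\hat f(k)|.\tag{1.1}$$
The $m$-th greedy approximant of $f$ is
$$G_m(f)(x):=\sum_{k\in\Lambda_m}\hat f(k)e^{i(k,x)}.$$
Ties in (1.1) may be broken arbitrarily in all our results.

Körner [K1], [K2] showed that $G_m(f)$ can diverge almost everywhere, even for continuous $f$. Nielsen [N] recently proved that this behavior is generic on every infinite compact abelian group. For divergence in $L_p$ see [T] and [CF]. Positive results are due to Konyagin and Temlyakov [KT]. To state one of them, let $\Phi$ be increasing with $\Phi(0)=0$. Let $V_\Phi$ be the class of functions on $\mathbb T$ for which the sums $\sum\Phi(|f(y_j')-f(y_j)|)$ over disjoint intervals $(y_j,y_j')$ are bounded. By [KT, Proposition 2.3], if $u^2=o(\Phi(u))$ as $u\to0$, then $G_m(f)\to f$ uniformly for every *continuous* $f\in V_\Phi$. For $\Phi(u)=u^2$ there is a continuous $f\in V_\Phi$ with $G_m(f)(0)$ divergent.

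This is the analog of one half of the Dirichlet–Jordan test. The other half concerns functions with jumps, and we have not found it discussed for greedy approximants. It does not reduce to the continuous case by subtracting the jumps, because $G_m$ is nonlinear. We therefore ask: *do the greedy approximants of a function with jumps converge at every point, and to the right value?*

For a function on $\mathbb T$ put
$$f^*(x)=\tfrac12\big(f(x+)+f(x-)\big),\qquad d(x)=f(x+)-f(x-),\qquad c(k)=ik\hat f(k).$$
We write $\mathcal M[b(k)]=\lim_{N\to\infty}(2N)^{-1}\sum_{|k|\le N}b(k)$ and $\operatorname{Si}(t)=\int_0^t s^{-1}\sin s\,ds$. The next two theorems are proved in Section 2.

**Theorem 1.** *Let $u^2=o(\Phi(u))$ as $u\to0$, and let $f\in V_\Phi$. Then the $G_m(f)$ are uniformly bounded and $G_m(f)(x)\to f^*(x)$ at every $x\in\mathbb T$. Moreover, for every real $t$,*
$$\lim_{m\to\infty}G_m(f)(x+t\lambda_m)=f^*(x)+2\mathcal M\big[c(k)\operatorname{Si}(t|c(k)|)e^{ikx}\big].\tag{1.2}$$

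By the example from [KT], one cannot take $\Phi(u)=u^2$. The last term in (1.2) describes the Gibbs phenomenon, which is no longer confined to the jumps.

**Theorem 2.** *Let $f$ in Theorem 1 have finitely many jumps, and put $p(k)=(2\pi)^{-1}\sum_y d(y)e^{-iky}$.*

*a) If the sequence $|p(k)|$ is periodic, then $G_m(f)$ converges locally uniformly outside a finite set.*

*b) Otherwise $G_m(f)$ does not converge uniformly on any interval.*

For example, the characteristic function of an arc of length $\ell$ falls under b) exactly when $\ell/\pi$ is irrational.

Our main result concerns two variables. Let $\Omega\subset\mathbb R^2$ be a compact convex set with $C^\infty$ boundary of positive curvature, and let
$$f(x)=\sum_{n\in\mathbb Z^2}\mathbf 1_\Omega(x+2\pi n).\tag{1.3}$$
Here $f^*$ denotes the same sum with boundary points counted with weight $1/2$. Define the curves
$$\Gamma_j=\partial\big((j+1)\Omega-j\Omega\big),\qquad j=0,1,\dots,$$
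where the sets are combined in the sense of Minkowski. Let $y\in\Gamma_j$, $j\ge1$, have outer normal $e$. Let $a^2$ and $b^2$ be the radii of curvature of $\partial\Omega$ at the points with outer normals $e$ and $-e$, where $a,b>0$. With $q=\min(a/b,b/a)$, put
$$\Delta_j(y)=\frac{\sin(\pi j/2)}{3\pi}\,\frac{q^j}{\sqrt{(j+1)a^2+jb^2}}\Big(\frac aj-\frac{qb}{j+1}\Big).\tag{1.4}$$
Since $qb\le a$, this number is nonzero for every odd $j$. In Sections 3 and 4 we prove the following theorem.

**Theorem 3.** *For $\Omega$ and $f$ as above, the $G_m(f)$ are uniformly bounded, and at every $x\in\mathbb T^2$*
$$\lim_{m\to\infty}G_m(f)(x)=f^*(x)+\sum_{j\ge1}\ \sum_{y\in\Gamma_j\cap(x+2\pi\mathbb Z^2)}\Delta_j(y).\tag{1.5}$$
*The series converges absolutely. For each odd $j$ and all but countably many $y\in\Gamma_j$, the function $f$ is constant near $y$, while the limit equals $f(y)+\Delta_j(y)\ne f(y)$. These points are dense in $\mathbb T^2$.*

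For a disc of radius $r$, the curve $\Gamma_j$ is the concentric circle of radius $(2j+1)r$, and
$$\Delta_j=\frac{\sin(\pi j/2)}{3\pi j(j+1)\sqrt{2j+1}}.$$
So for a small disc the greedy approximants tend to $1/(6\sqrt3\,\pi)$ instead of $0$ at almost every point of the circle of radius $3r$. In contrast, the spherical partial sums for the disc converge to $f^*$ everywhere (see [BC], [KN]). Their known failures for balls, described in [PST] and [KN], begin in dimension three and consist in divergence.

At the center of the disc, convergence of the spherical sums is Hardy's identity for the circle problem. Taking $r=2\pi\sqrt X$ and $x=0$ in Theorem 3 shows how this identity changes.

**Corollary.** *Let $X>0$, and let $r_2(t)$ be the number of $k\in\mathbb Z^2$ with $|k|^2=t$. Arrange the terms of*
$$\pi X+\sqrt X\sum_{k\in\mathbb Z^2\setminus\{0\}}\frac{J_1(2\pi\sqrt X|k|)}{|k|}$$
*in decreasing order of absolute value. Then the series converges to*
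$$\sum_{0\le n<X}r_2(n)+\frac{r_2(X)}2+\frac1{3\pi}\sum_{j\ge1}\frac{\sin(\pi j/2)\,r_2((2j+1)^2X)}{j(j+1)\sqrt{2j+1}}.$$

The idea behind Theorem 3 is that $\hat f(k)$ is essentially a sum of two waves, and thresholding creates their harmonics. That a nonlinearity in the Fourier domain produces displaced copies of an image is familiar in optical signal processing (see [J]). The work lies in summing the harmonics of a discontinuous nonlinearity, whose curves wind densely around the torus. We do not treat $d\ge3$ or boundaries with points of zero curvature.

## 2. Functions of one variable. Proof of Theorems 1 and 2

Let $f$ satisfy the assumptions of Theorem 1. For each $\delta>0$, the number of disjoint intervals on which $f$ changes by at least $\delta$ is bounded. Hence $f$ is bounded and has one-sided limits everywhere. It has at most countably many discontinuities, and only finitely many jumps with $|d(y)|\ge\delta$. Put
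$$p_\delta(k)=\frac1{2\pi}\sum_{|d(y)|\ge\delta}d(y)e^{-iky}.$$
Our first lemma goes back in essence to Wiener [W]. The proof follows that of [KT, Proposition 2.3].

**Lemma 2.1.** *We have*
$$\lim_{\delta\to0}\ \limsup_{N\to\infty}\frac1N\sum_{|k|\le N}|c(k)-p_\delta(k)|^2=0.$$

*Proof.* Let $\phi(x)=(\pi-x)/2\pi$ on $(0,2\pi)$, and let $g=f-\sum_{|d(y)|\ge\delta}d(y)\phi(\cdot-y)$. Then $ik\hat g(k)=c(k)-p_\delta(k)$ for $k\ne0$, and all jumps of $g$ are smaller than $\delta$. By compactness, for large $N$ and $h=2\pi/N$ we have $|g(x+h)-g(x)|\le2\delta$ almost everywhere. Write
$$\int_{\mathbb T}|g(x+h)-g(x)|^2dx=\int_0^h\sum_{j=0}^{N-1}|g(x+(j+1)h)-g(x+jh)|^2dx.$$
A bounded number of the intervals in this sum contain a removed jump, and the increments of $g$ on them tend to zero. On the other intervals the increments of $g$ and $f$ differ by $O_\delta(h)$. Hence the integral is at most
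$$h\Big(C(f)\sup_{0<u\le3\delta}\frac{u^2}{\Phi(u)}+o(1)\Big).$$
Since $|e^{ikh}-1|\ge4|k|/N$ for $|k|\le N/2$, Parseval's identity completes the proof. $\square$

In particular,
$$\sum_{|k|\le N}|c(k)|^2\le CN,\qquad \sum_{|k|>N}|\hat f(k)|^2\le C/N.\tag{2.1}$$
By (2.1), the partial sum $S_N(f)$ differs by $O(\sqrt\eta)+o(1)$ from the mean of the sums $S_n(f)$, $N\le n\le(1+\eta)N$. Fejér's theorem now gives the known fact that
$$S_N(f)(x)\to f^*(x)\tag{2.2}$$
boundedly, and uniformly on closed arcs free of jumps.

**Lemma 2.2.** *For each $x$ there is a probability measure $\mu_x$ on $\mathbb C\times\{|\zeta|=1\}$ such that*
$$\lim_{\lambda\to0}\lambda\sum_kF(\lambda k,c(k),e^{ikx})=\iint F(s,z,\zeta)\,ds\,d\mu_x(z,\zeta)$$
*for every bounded, compactly supported Borel function $F$ that is continuous almost everywhere with respect to $ds\times\mu_x$.*

*Proof.* Let $\varphi(z,\zeta)$ be a bounded Lipschitz function. The sequence $\varphi(p_\delta(k),e^{ikx})$ is almost periodic. So its averages over $\alpha N\le k\le\beta N$ have a limit that does not depend on $\alpha<\beta$. By Lemma 2.1 the same is true for $\varphi(c(k),e^{ikx})$. By (2.1) no mass escapes to infinity, so this limit is $\int\varphi\,d\mu_x$ for a probability measure $\mu_x$. This proves the lemma for continuous $F$. The general case follows by the portmanteau theorem. $\square$

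*Proof of Theorem 1.* We may assume that $f$ has infinitely many nonzero coefficients. Then $\lambda:=\lambda_m$ is positive and tends to zero. By (1.1) and (2.1),
$$\|G_m(f)-S_{1/\lambda}(f)\|_\infty\le\lambda(2/\lambda+1)+\lambda^{-1}\sum_{|k|>1/\lambda}|\hat f(k)|^2\le C.$$
This proves boundedness.

Next we discard the ties, that is, the $k$ with $|\hat f(k)|=\lambda$. The set $\{|z|=|s|\}$ is closed and has $ds\times\mu_x$-measure zero. By Lemma 2.2, the number of ties with $|k|\le A/\lambda$ is $o(1/\lambda)$ for each $A$. By (2.1), the number of other ties is at most $C/(A\lambda)$. Thus the ties contribute $o(1)$, and
$$G_m(f)(x+t\lambda)-S_{1/\lambda}(f)(x)=\lambda\sum_{k\ne0}F_t(\lambda k,c(k))e^{ikx}+o(1),\tag{2.3}$$
where
$$F_t(s,z)=\frac z{is}\Big(e^{ist}\mathbf 1_{\{|s|<|z|\}}-\mathbf 1_{\{|s|\le1\}}\Big).$$

Let $A\ge2$ and $|z|>A$. For $|s|\le1$ we have $|F_t|\le|t||z|^2/A$. For $|s|>1$ we have $|F_t|\le|z|^2/(|s|\max(A,|s|))$. Using (2.1) on dyadic blocks, we see that the terms of (2.3) with $|c(k)|>A$ contribute $O((|t|+\log A)/A)$.

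For bounded $z$, the function $F_t$ is bounded and has bounded support in $s$. It is continuous outside the null set where $|s|\in\{0,1,|z|\}$. We apply Lemma 2.2 with a continuous cutoff in $z$ and then let $A\to\infty$. Since
$$\int_{\mathbb R}F_t(s,z)\,ds=2z\operatorname{Si}(t|z|),$$
the right side of (2.3) tends to $2\int z\operatorname{Si}(t|z|)\zeta\,d\mu_x$. By (2.1) this is the last term in (1.2). Together with (2.2) this proves (1.2), and $t=0$ gives convergence at $x$. $\square$

**Remark 2.1.** The convergence theorems of [KT] also hold for weak greedy approximants, where the maximum in (1.1) is multiplied by a fixed $\vartheta<1$. Theorem 1 does not. For the function $\phi$ above, the sets $\{-N\le k\le N/\vartheta,\ k\ne0\}$ are admissible. The corresponding sums at $0$ tend to $(2\pi i)^{-1}\log(1/\vartheta)\neq\phi^*(0)$.

*Proof of Theorem 2.* Lemma 2.1 gives $\mathcal M[|c-p|^2]=0$.

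a) Let $|p|$ have period $q$. For $t=0$, the errors in (2.3) and the estimate of the terms with $|c(k)|>A$ are uniform in $x$. Fix $A>\sup|p|+2$ and a small $\eta>0$. Among the $k$ with $|k|\le A/\lambda$, all but $O(\eta/\lambda)+o(1/\lambda)$ satisfy
$$|\lambda k|>\eta,\qquad\big||\lambda k|-|p(k)|\big|>\eta,\qquad|c(k)-p(k)|\le\eta^2.$$
For these $k$ we have $|F_0(\lambda k,c(k))-F_0(\lambda k,p(k))|\le\eta$. Letting $\eta\to0$ and then $A\to\infty$, we may replace $c$ by $p$ in (2.3), with an error that tends to zero uniformly.

The result is a finite linear combination of sums $\sum e^{ik(x-y)}/k$. Here $y$ is a jump point, $k$ runs over a residue class modulo $q$, and $|k|$ lies between two fixed positive multiples of $1/\lambda$. By Abel summation these sums tend to zero locally uniformly off the points $y+2\pi r/q$, $r\in\mathbb Z$. It remains to use (2.2).

b) Suppose that the convergence is uniform near $x$. Then the last term in (1.2) vanishes for all $t$, and we may replace $c$ by $p$ in it. Expanding in powers of $t$ gives $\mathcal M[p|p|^{2n+1}e^{ikx}]=0$ for all $n\ge0$. On a segment $[0,C]$, even powers with positive exponent are uniform limits of odd polynomials. Therefore
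$$\mathcal M\big[p|p|^{2n}e^{ikx}\big]=0,\qquad n\ge1.\tag{2.4}$$
We show that (2.4) fails on a dense set.

The jump points generate a subgroup $Y_0\oplus Y$ of $\mathbb T$, where $Y_0$ is cyclic of some order $q$ and $Y$ is free. Order $Y$ by embedding it in $\mathbb R$. On the class $k\equiv r\pmod q$, the sequence $p$ is a linear combination of the characters $e^{-iky}$, $y\in Y$. If this combination is nonzero, let $v_r$ and $v_r-w_r$ be its largest and smallest frequencies. Then the largest frequency of $p|p|^{2n}$ on this class is $v_r+nw_r$. Its coefficient has the form $b_r\beta_r^n$ with $b_r\beta_r\ne0$.

Since $|p|$ is not periodic, $w:=\max w_r>0$. Let $v=\max\{v_r:w_r=w\}$, and let $\mathcal R$ be the set of $r$ with $(v_r,w_r)=(v,w)$. For large $n$ and $z\in Y_0$, the mean in (2.4) at $x=v+nw+z$ equals
$$q^{-1}\sum_{r\in\mathcal R}e^{irz}b_r\beta_r^n.$$
Choose $z$ so that this expression is nonzero at $n=0$. By the Skolem–Mahler–Lech theorem [L], the zeros of a linear recurrence sequence form a finite set together with finitely many arithmetic progressions. Our sequence is not eventually zero, so it is nonzero along some infinite progression. Since $w$ has infinite order in $\mathbb T$, the corresponding points $v+nw+z$ are dense. $\square$

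## 3. Convex domains in the plane. Proof of Theorem 3

In the rest of the paper $f$ is given by (1.3). We write $k=\rho e_\theta$ with $e_\theta=(\cos\theta,\sin\theta)$. Let $h(k)=\max_{y\in\Omega}(k,y)$ and $w(k)=h(k)+h(-k)$. Let $a(\theta)^2$ be the radius of curvature of $\partial\Omega$ at the point with outer normal $e_\theta$, and let $b(\theta)=a(\theta+\pi)$. Put
$$Z(\theta,\psi)=a(\theta)+b(\theta)e^{i\psi},\qquad E(k)=(2\pi\rho)^{-3/2}e^{3\pi i/4-ih(k)}.$$
Whenever a function of $\psi$ is evaluated at a lattice point $k$, we take $\psi=w(k)+\pi/2$. The classical asymptotic formula for the Fourier transform of a convex body [H] then reads
$$\hat f(k)=E(k)Z+O(\rho^{-5/2}).\tag{3.1}$$

Define $R$ by $\lambda_m=(2\pi R)^{-3/2}$, so that $R\to\infty$ with $m$. Put
$$s=\rho/R,\qquad g=|Z|^{2/3},\qquad\tau=s/g-1.$$
Up to the error in (3.1), the set $\Lambda_m$ is given by $\tau\le0$. We decompose this condition dyadically, both in $s$ and in the distance to the threshold.

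Fix a smooth nonincreasing function $\chi$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty]$. Let $\omega(t)=\chi(t)-\chi(2t)$. The letters $S$ and $\eta\le2$ denote integer powers of $2$. Put
$$U_{S,2}=\omega(s/S)\big(\chi(\tau)-\chi(s)\big),\qquad U_{S,\eta}=-\omega(s/S)\,\omega(\tau/\eta)\quad(\eta\le1).$$
For a power of two $\eta_*\le1$ we have
$$\sum_{\eta\ge\eta_*}U_{S,\eta}=\omega(s/S)\big(\chi(2\tau/\eta_*)-\chi(s)\big),\qquad\sum_{S,\eta}U_{S,\eta}=\mathbf 1_{\{s\le g\}}-\chi(s).\tag{3.2}$$
Only $S\lesssim1$ occur. Here and below, implied constants depend only on $\Omega$, $\chi$, and the number of derivatives used.

For given $S$ and $\eta$ we rescale as follows:
$$P=SR,\qquad\sigma=s/S=\rho/P,\qquad W=S^{-3/2}Z,\qquad\kappa=c_0\eta S^{3/2}.$$
The constant $c_0>0$ is chosen so that always $\kappa\le1$. Note that $\tau=\sigma|W|^{-2/3}-1$. We use two kinds of amplitudes $B(\sigma,\theta,\psi)$, each with its own value of a parameter $\nu$:
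$$B=WU_{S,\eta},\quad\nu=1;\qquad\qquad B=\omega(\sigma)\chi(|\tau|/\eta),\quad\eta\le\tfrac14,\quad\nu=0.\tag{3.3}$$
Expand $B=\sum_lB_l(\sigma,\theta)e^{il\psi}$ and put $H_l=\nu h-lw$. The Poisson summation formula gives
$$\sum_k\rho^{-3/2}B\,e^{i(k,x)-i\nu h(k)}=\sum_{l\in\mathbb Z}i^l\sum_{y\in x+2\pi\mathbb Z^2}I_l(y),\tag{3.4}$$
where
$$I_l(y)=\sqrt P\iint B_l(\sigma,\theta)e^{iP\sigma u(\theta)}\sigma^{-1/2}\,d\sigma\,d\theta,\qquad u(\theta)=(y,e_\theta)-H_l(e_\theta).$$

Let $\gamma_l(\theta)=\nabla H_l(e_\theta)$, and let $h_j=h+jw$ be the support function of $(j+1)\Omega-j\Omega$. For $\nu=1$ we have $H_{-j}(k)=h_j(k)$ and $H_{j+1}(k)=-h_j(-k)$. So both $\gamma_{-j}$ and $\gamma_{j+1}$ parametrize $\Gamma_j$, with outer normals $e_\theta$ and $-e_\theta$ respectively.

The main estimate is the following lemma, whose proof we postpone to Section 4. Put $\varepsilon=1/500$.

**Lemma 3.1.** *Let $B$ and $\nu$ be as in (3.3), let $P\ge1$, and let $\kappa\ge P^{-(1+\varepsilon)/2}$.*

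*a) Uniformly in $x$,*
$$\sum_{l:\,(\nu,l)\ne(0,0)}\ \sum_{y\in x+2\pi\mathbb Z^2}|I_l(y)|\lesssim S^{-1/2}\kappa^{1/7}.$$
*For $\nu=0$ we also have $\sum_{y\in2\pi\mathbb Z^2}|I_0(y)|\lesssim S^{-1/2}\kappa\sqrt P$.*

*b) Let $\nu=1$, and fix $S$, $\eta$, $x$. As $R\to\infty$, the family $\{I_l(y)\}$ converges in the $\ell_1$-norm over $(l,y)$. The limit of $I_l(y)$ is zero unless $y=\gamma_l(\theta)$ for some $\theta$. In that case it is*
$$\sqrt{\frac{2\pi}{|r_l|}}\;e^{-i\pi\operatorname{sgn}(r_l)/4}\int_0^\infty B_l(\sigma,\theta)\frac{d\sigma}\sigma,\qquad r_l=a(\theta)^2-l\big(a(\theta)^2+b(\theta)^2\big).$$

*Proof of Theorem 3.* **Step 1. Reduction to smooth sums.** Let
$$T_R(x)=\sum_k\chi(\rho/R)\hat f(k)e^{i(k,x)}.$$
This is the periodized convolution of $\mathbf 1_\Omega$ with a radial Schwartz approximate identity. Hence $T_R\to f^*$ boundedly at every point.

Choose $S_*\asymp R^{-1/4}/\log R$. In the sum
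$$G_m(f)(x)-T_R(x)=\sum_k\hat f(k)\big(\mathbf 1_{\Lambda_m}(k)-\chi(s)\big)e^{i(k,x)},$$
insert the partition of unity $1=\chi(2s/S_*)+\sum_{S\ge S_*}\omega(s/S)$. On the support of the first function only $k\notin\Lambda_m$ contribute. Their total is $\lesssim\lambda_m(S_*R)^2=o(1)$. In the other terms only $S\lesssim1$ occur, and we may replace $\hat f(k)$ by $E(k)Z$ with total error $o(1)$, by (3.1).

For $S\ge S_*$, let $\eta_S$ be the smallest power of two for which $\kappa\ge P^{-(1+\varepsilon)/2}$. For large $R$ we have $P\ge R^{1/2}$, and
$$\eta_S\asymp S^{-2}R^{-1/2}P^{-\varepsilon/2}=o(1)$$
uniformly in $S$. On the support of $\omega(s/S)$, formula (3.1) gives
$$|\hat f(k)|/\lambda_m=(1+\tau)^{-3/2}+O(S^{-3/2}P^{-1}),$$
and the error term is $o(\eta_S)$. Therefore $\mathbf 1_{\Lambda_m}(k)=\chi(2\tau/\eta_S)$ whenever $|\tau|>\eta_S$. If $|\tau|\le\eta_S$, then $|E(k)Z|\lesssim S^{3/2}\rho^{-3/2}$.

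Thus replacing $\mathbf 1_{\Lambda_m}$ by $\chi(2\tau/\eta_S)$ in the $S$-th term changes it by
$$\lesssim S^{3/2}\sum_k\rho^{-3/2}\omega(\sigma)\chi(|\tau|/\eta_S)\lesssim S\big(\kappa^{1/7}+\kappa\sqrt P\big)\lesssim SP^{-\varepsilon/2}.$$
Here we used (3.4) and Lemma 3.1 a) with $\nu=0$ and $x=0$. The sum of these errors over $S$ is $o(1)$. By (3.2), uniformly in $x$,
$$G_m(f)(x)-T_R(x)=\sum_{S\ge S_*}\ \sum_{\eta\ge\eta_S}\Sigma_{S,\eta}+o(1),\qquad\Sigma_{S,\eta}:=\sum_kE(k)Z\,U_{S,\eta}\,e^{i(k,x)}.\tag{3.5}$$
By (3.4) and Lemma 3.1 a) with $\nu=1$, each term of (3.5) satisfies
$$|\Sigma_{S,\eta}|\lesssim S\eta^{1/7}.$$
This majorant is summable and does not depend on $R$ or $x$. So the $G_m(f)$ are uniformly bounded, and we may pass to the limit in (3.5) term by term.

**Step 2. The limit.** By Lemma 3.1 b), $\Sigma_{S,\eta}$ tends to a sum over the pairs $(l,y)$ with $y=\gamma_l(\theta)\in x+2\pi\mathbb Z^2$. Such a pair contributes
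$$\frac{i^le^{i\pi(3-\operatorname{sgn}r_l)/4}}{2\pi\sqrt{|r_l|}}\cdot\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^\infty Z\,U_{S,\eta}\,e^{-il\psi}\,\frac{ds}s\,d\psi.\tag{3.6}$$
By Lemma 3.1 a), these numbers are absolutely summable over $S,\eta,l,y$. We sum over $S$ and $\eta$ first. This can be done under the integral sign, because
$$\sum_{S,\eta}|U_{S,\eta}|\le|\chi(\tau)-\chi(s)|+\mathbf 1_{\{g\le s\le3g\}},$$
and the right side has integral $\lesssim1+|\log g|$ against $ds/s$. By (3.2),
$$\int_0^\infty\sum_{S,\eta}U_{S,\eta}\,\frac{ds}s=\tfrac23\log|Z|-c_\chi$$
with a constant $c_\chi$. So the second factor in (3.6) becomes the $l$-th Fourier coefficient $\beta_l(a,b)$ of the function $Z(\frac23\log|Z|-c_\chi)$ of $\psi$.

Let $y\in\Gamma_j$, and let $a,b$ correspond to its outer normal as in (1.4). The point $y$ occurs twice.

- For $l=-j$ we have $r_l=(j+1)a^2+jb^2$, and the numerator in (3.6) is $i^{1-j}$.
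- For $l=j+1$ the direction is reversed, so $a$ and $b$ change places. Then $r_l=-((j+1)a^2+jb^2)$, and the numerator is $i^{j-1}$.

The identity $b+ae^{i\psi}=e^{i\psi}(a+be^{-i\psi})$ shows that $\beta_{j+1}(b,a)=\beta_{-j}(a,b)$. Since $i^{1-j}+i^{j-1}=2\sin(\pi j/2)$, the point $y$ contributes
$$\frac{\sin(\pi j/2)\,\beta_{-j}(a,b)}{\pi\sqrt{(j+1)a^2+jb^2}}.$$
This vanishes for even $j$, including $j=0$. For $n\ne0$, the $n$-th Fourier coefficient of $\log|a+be^{i\psi}|$ is $(-1)^{n+1}q^{|n|}/(2|n|)$. Hence, for odd $j$,
$$\beta_{-j}(a,b)=\frac{q^j}3\Big(\frac aj-\frac{qb}{j+1}\Big).$$
This proves (1.5), together with absolute convergence.

**Step 3. The exceptional set.** Suppose that $\Gamma_j$ and $\Gamma_{j'}+2\pi n$ have infinitely many common points. At an accumulation point they have contact of second order. Since the curvature is nonzero, they have the same outer normal there and the same radius of curvature. These radii are $(j+1)a^2+jb^2$ and $(j'+1)a^2+j'b^2$, so $j=j'$. A point of $\Gamma_j$ is determined by its outer normal, so $n=0$.

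Thus, for $j\ge1$, all but countably many $y\in\Gamma_j$ lie on no other curve $\Gamma_{j'}+2\pi n$, $j'\ge0$. Near such a point $f$ is constant, and (1.5) reduces to $f(y)+\Delta_j(y)$. Finally, as $j\to\infty$ the curves $\Gamma_j$ contain arcs arbitrarily close to arbitrarily long segments of a fixed irrational slope. This proves density. $\square$

## 4. Estimates of exponential sums. Proof of Lemma 3.1

Put $L=|l|+1$. We first estimate the amplitudes. The factor $L^{-1/3}$ below comes from the curvature of the threshold curve in the $(\psi,\sigma)$-plane. Without it the sum over $l$ would not be controlled by our argument.

**Lemma 4.1.** *The amplitudes (3.3) satisfy $|\partial^\alpha B|\lesssim\kappa^{-|\alpha|}$ for every multi-index $\alpha$. Moreover,*
$$M_l:=\sup_{\theta,\ v\in\mathbb R}\Big|\int B_l(\sigma,\theta)e^{iv\sigma}\sigma^{-1/2}d\sigma\Big|\lesssim\kappa S^{-1/2}L^{-1/3}.\tag{4.1}$$

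*Proof.* On the support of $B$ we have $1/2\le\sigma\le2$ and $|W|\lesssim1$. The only case to check is $\eta=2$ and $S\le1/2$. There $\chi(s)=1$, so $U_{S,2}\ne0$ forces $\tau>1$. If $\eta\le1$, then $|W|\asymp1$ on the support.

As a function of $(\sigma,W)$, the amplitude $B$ is smooth, with derivatives of order $n$ of size $O(\eta^{-n})$. All derivatives of $W$ in $\theta$ and $\psi$ are $O(S^{-3/2})$. This gives the first assertion.

For $0\le\psi\le2\pi$ we have $|Z|\gtrsim|\psi-\pi|$. So the substitution $\psi=\pi+S^{3/2}\varphi$ confines $\varphi$ to a bounded interval. All derivatives of $W$ in $\varphi$ are bounded. If $\eta=2$, the trivial estimate and one integration by parts in $\psi$ give $M_l\lesssim\kappa\min(1,(\kappa L)^{-1})$. This implies (4.1).

If $\eta\le1$, substitute also $\sigma=(1+\eta t)G(\varphi)$, where $G=|W|^{2/3}$ and $|t|\le2$. The Jacobian of the two substitutions is $\eta S^{3/2}G$. It remains to prove that
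$$\Big|\int A(\varphi)e^{i(v'G(\varphi)-S^{3/2}l\varphi)}d\varphi\Big|\lesssim(1+S^{3/2}|l|)^{-1/3}\tag{4.2}$$
uniformly in $v'$. Here $A$ has bounded derivatives and is supported where $|W|\asymp1$.

Put
$$p=|W|^2=S^{-3}\big(a^2+b^2-2ab\cos(S^{3/2}\varphi)\big).$$
Then $p''=a^2+b^2-S^3p$ and $S^3p'^2+p''^2=4a^2b^2$. Consequently
$$F:=9p^{5/3}G''=3pp''-2p'^2,\qquad F'=-p'(a^2+b^2+2S^3p).$$
Where $p\asymp1$ and $|p'|$ is small, we have $|p''|\gtrsim1$ and therefore $|F|\gtrsim1$. Where $|p'|$ is not small, $|F'|\gtrsim1$. Hence $|G''|+|G'''|\gtrsim1$ on the support of $A$.

If $|v'|$ is small compared with $S^{3/2}|l|$, then (4.2) follows by integration by parts. Otherwise we split the range into a bounded number of intervals, on each of which $|G''|\gtrsim1$ or $|G'''|\gtrsim1$. Van der Corput's lemma [S, Chapter VIII, §1.2] then gives (4.2). $\square$

Now let $(\nu,l)\ne(0,0)$. The curve $\gamma=\gamma_l$ is one of the $\Gamma_j$, or the boundary of $|l|(\Omega-\Omega)$. It is convex with radius of curvature $\asymp L$, and $\gamma$ and all its derivatives are $O(L)$.

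We use van der Corput's lattice point theorem [C]. It states that a smooth closed convex curve with radius of curvature $\asymp L$, $L\ge1$, encloses $\text{area}/4\pi^2+O(L^{2/3})$ points of any translate of $2\pi\mathbb Z^2$. Apply it to the two parallel curves at distance $D$ from $\gamma$ when $D/L$ is small, and use the trivial bound otherwise. We get
$$\#\{y\in x+2\pi\mathbb Z^2:\operatorname{dist}(y,\gamma)\le D\}\lesssim L^{2/3}+LD+D^2.\tag{4.3}$$

**Lemma 4.2.** *Under the assumptions of Lemma 3.1, put $Q=\kappa^{-\varepsilon}$. For $(\nu,l)\ne(0,0)$ and every $N$,*
$$\sum_{y\in x+2\pi\mathbb Z^2}|I_l(y)|\lesssim\begin{cases}Q^{10}L^{1/6}(M_l+\kappa^2),&L\le Q/\kappa,\\[2pt] Q^6L(\kappa L)^{-N},&L>Q/\kappa.\end{cases}$$

*Proof.* Integration by parts in $\psi$ and Lemma 4.1 give
$$|\partial^\alpha B_l|\lesssim K_l\kappa^{-|\alpha|},\qquad K_l:=\min\big(1,(\kappa L)^{-N}\big).$$
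Put $\delta=Q\sqrt{L/P}$. The assumption on $\kappa$ implies $P^{-1/2}\le\kappa Q$, and so $\delta\ge1/(\kappa P)$.

For fixed $y$, let $V(\theta)=|y-\gamma(\theta)|$. Then $V^2=u^2+u'^2$. Thus the phase $P\sigma u(\theta)$ has gradient of length $\asymp PV$, and its higher derivatives are $O(P(L+V))$. Split $I_l(y)=I'+I''$ by inserting the factors $\chi(V/Q\delta)$ and $1-\chi(V/Q\delta)$. These factors depend only on $\theta$. Integrating in $\sigma$ first, we get
$$|I'|\le\sqrt P\,M_l\operatorname{mes}\{\theta:V\le2Q\delta\}.\tag{4.4}$$

In $I''$ we have $V\ge Q\delta\ge\delta$. Put $\mu=\min(\kappa,V/L)$. Derivatives of order $n$ of the amplitude are $O(K_l\mu^{-n})$. Derivatives of order $n\ge2$ of the phase are $O(PV\mu^{1-n})$. Hence each integration by parts along the gradient of the phase gains the factor
$$\frac1{PV\mu}=\max\Big(\frac1{\kappa PV},\frac L{PV^2}\Big)\le\frac\delta V.$$
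So for every $N'$,
$$|I''|\lesssim\sqrt P\,K_l\int_{V\ge Q\delta}(\delta/V)^{N'}d\theta.\tag{4.5}$$

For each $y$ we have $\operatorname{mes}\{\theta:V\le D\}\lesssim D/L$. Together with (4.3), this gives, for $T\ge1$,
$$\sqrt P\sum_y\operatorname{mes}\{\theta:V\le T\delta\}\lesssim T^3X,\qquad X:=QL^{-1/2}(L^{2/3}+L\delta+\delta^2).$$
We use this with $T=2Q$ in (4.4) and with $T=2^iQ$, $i\ge1$, in (4.5). Taking $N'=2/\varepsilon$, we obtain
$$\sum_y|I_l(y)|\lesssim XQ^3(M_l+K_l\kappa^2).$$
If $L\le Q/\kappa$, then $\delta\le Q^2\kappa\sqrt L\le Q^3L^{-1/2}$, and hence $X\lesssim Q^7L^{1/6}$. For all $L$ we have $\delta\le Q\sqrt L$, so that $X\lesssim Q^3L$, and also $M_l\lesssim K_l$. Both estimates follow. $\square$

*Proof of Lemma 3.1.* a) By Lemmas 4.1 and 4.2, the terms with $L\le Q/\kappa$ contribute
$$\lesssim Q^{10}\kappa S^{-1/2}\sum_{L\le Q/\kappa}L^{-1/6}\lesssim S^{-1/2}\kappa^{1/6-11\varepsilon}\le S^{-1/2}\kappa^{1/7}.$$
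The remaining terms contribute $\lesssim Q^{8-N}\kappa^{-2}$, which is at most $\kappa$ for large $N$.

If $\nu=l=0$, then $|I_0(0)|\lesssim\sqrt P\,M_0$. For $|y|\ge2\pi$, integration by parts gives $|I_0(y)|\lesssim\sqrt P(\kappa P|y|)^{-N}$. Together with (4.1) and the lower bound for $\kappa$, this proves the second estimate.

b) Now $\kappa$ and $Q$ are fixed. By Lemma 4.2, the tails of the sum over $l$ are small uniformly in $P$. So it suffices to consider a fixed $l$, and then $\delta\asymp P^{-1/2}$.

The points of $x+2\pi\mathbb Z^2$ that do not lie on $\gamma$ are at a positive distance from it. For large $P$ we have $I'=0$ at all of them, and by (4.5) the sum of $|I_l(y)|$ over them tends to zero.

There remain finitely many points $y=\gamma(\theta_0)$. For such a point, the part of the integral outside any neighborhood of $\theta_0$ tends to zero, by the same integration by parts. At $\theta_0$ we have $u=u'=0$ and
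$$u''=-\Big(1+\frac{d^2}{d\theta^2}\Big)H_l(e_\theta)=-r_l\ne0.$$
The method of stationary phase in $\theta$, applied uniformly for $1/2\le\sigma\le2$, gives the stated limit. $\square$
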